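# Learning Powers of Poisson Binomial Distributions with Few Distinct Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $t$-th power of a Poisson Binomial Distribution (PBD) with parameters $p_1,\dots,p_n$ is the PBD with parameters $p_1^t,\dots,p_n^t$. Fotakis, Kontonis, Krysta and Spirakis asked how many adaptive samples are needed to learn all powers $t\le m$ in total variation distance. For PBDs with $s$ distinct parameters they proved a lower bound of $\Omega(s\log\log n/\log n)$, and they gave algorithms for Binomials and for one special separated family.

We determine the query complexity over all PBDs with at most $s$ distinct parameters, with no separation assumption and with unknown multiplicities. For fixed accuracy and confidence it is
$$\Theta\big((s+\min\{\log m,\ s\log n\})\log s+s\log\log m\big),$$
whenever $m\ge\sqrt n$ and $2\le s\le\min\{n^{0.001},\log n\log m\}$. Our bounds also give the dependence on the confidence, and the dependence on the accuracy $\varepsilon$ up to a power of $\log(1/\varepsilon)$.

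## 1 Introduction

### 1.1 The Model

A PBD of order $n$ is the distribution of a sum of $n$ independent Bernoulli trials with means $\mathbf p=(p_1,\dots,p_n)$. Its $t$-th *power* $P_t$ is obtained by replacing each $p_i$ with $p_i^t$. We call $\mathbf p$ *$s$-valued* if it has at most $s$ distinct entries.

We use the model of Fotakis, Kontonis, Krysta and Spirakis [11]. A query names an index $t\in[m]$, chosen adaptively, and returns a fresh sample of $P_t$. With probability at least $1-\delta$, the learner must output distributions within total variation distance $\varepsilon$ of $P_t$ for all $t\in[m]$ at once.

Let $Q=Q(n,m,s,\varepsilon,\delta)$ be the least worst-case expected number of queries of a learner that knows these five numbers and succeeds on every $s$-valued $\mathbf p$.

### 1.2 Motivation

The results of [11] tie the cost of this problem to the number of distinct parameters.

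- Their Theorem 1.1 gives a lower bound of $\Omega(s\log\log n/\log n)$, using $s$ well separated values and powers up to $(\ln n)^{4s}$. This is less than one query per value.
- Their Theorem 1.2 gives an upper bound of $O(s\log(s/\delta)/\varepsilon^2)$ for a family with $s\approx\ln n/\ln\ln n$. The multiplicities are known and equal, and each value comes from a short known list at a known scale.
- Their Theorem 1.5 learns all powers of a Binomial, whose parameter is not too close to $0$ or $1$, with a number of samples independent of $n$ and $m$.

These results leave open the cost of a general $s$-valued PBD, even for $s=2$. Its values may cluster, and a value of small multiplicity may be visible only in a narrow range of powers.

### 1.3 Our Results

Throughout, $n$ is larger than an absolute constant and $m\ge\sqrt n$. We begin with the lower bound.

**Theorem 1.1.** *Let $c=10^{-3}$, $2\le s\le\min\{n^c,\log n\log m\}$ and $\varepsilon,\delta\in[n^{-c},1/4]$. Then*
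$$Q=\Omega\Big(\big(s+\min\{\log m,\ s\log n\}\big)\frac{\log(s/\delta)}{\varepsilon^2}+s\log\log m\Big).$$

The upper bound assumes nothing about the values or their multiplicities.

**Theorem 1.2.** *Let $2\le s\le n$ and $\varepsilon,\delta\in[1/n,1/4]$. Then*
$$Q=O\Big(\big(s\log^{O(1)}(1/\varepsilon)+\min\{\log m,\ s\log n\}\big)\frac{\log(s/\delta)}{\varepsilon^2}+s\log\log m\Big).$$

In the range of Theorem 1.1, the bounds agree up to a constant factor for every fixed $\varepsilon$. They also agree as functions of $\varepsilon$ whenever the minimum dominates the term beside it. Here are some special cases for fixed $\varepsilon$ and $\delta$.

| Range of powers | Distinct values | Query complexity |
|---|---|---|
| $m=n$ | $s=2$ | $\Theta(\log n)$ |
| $m=n$ | $2\le s\le\log^2n$ | $\Theta((s+\log n)\log s)$ |
| $m=\lceil(\ln n)^{4s}\rceil$ | $\log n\le s\le n^c$ | $\Theta(s\log s\log\log n)$ |
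| $m\ge n^s$ | $2\le s\le n^c$ | $\Theta(s\log s\log n+s\log\log m)$ |

The first row shows that the constant complexity of Binomials is lost as soon as a second value is allowed. The third row is the range of powers in [11, Theorem 1.1]. There we raise the lower bound on $Q$ by a factor of order $\log n\log s$, which is optimal.

Our results have three limitations. They concern the class of all $s$-valued PBDs, and the special subclasses of [11] can be easier. Our lower bound needs $s\le n^c$, whereas that of [11] allows $s\le n/\ln^4n$. Finally, we do not bound running time.

### 1.4 Related Work

The closest work is [11], from which we take the ideas of placing parameters at geometric scales and of learning through the means of the powers. We know of no later published improvement of its bounds.

A single PBD can be learned with $\tilde O(\varepsilon^{-2})\log(1/\delta)$ samples, by Daskalakis, Diakonikolas and Servedio [6]. We use their learner as a subroutine. Our passage from characteristic functions to total variation follows Diakonikolas, Kane and Stewart [7].

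The mean of $P_t$ is an exponential sum in $t$. Chen and Price [4] study active regression for sparse Fourier sums in the $L_2$ norm. We need a weighted uniform norm whose weight is itself unknown. Simchowitz, Jamieson, Suchow and Griffiths [13] learn convex functions in the uniform norm by adaptive bisection, and we borrow their secant test.

Comparison with an equioscillating function is a classical method of approximation theory [1]. Our search procedure builds on the backtracking walk of Feige, Raghavan, Peleg and Upfal [10]. Lemma 2.1 compares supports that differ in one element, as Castro [2] does for adaptive sensing.

### 1.5 Notation

We write $\log$ for $\log_2$, and $x\asymp y$ if $x=\Theta(y)$. Implicit constants are absolute. For real $t>0$ let
$$\mu(t)=\sum_ip_i^t,\qquad \sigma^2(t)=\mu(t)-\mu(2t),\qquad w(t)=\sqrt{1+\sigma^2(t)},\qquad F_\nu(t)=\mu(\nu t)\quad(\nu=1,2).$$
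Thus $F_1$ and $F_2$ determine the mean and variance of $P_t$. The same objects for another vector $\mathbf q$ carry the index $\mathbf q$.

A *block* is a set $[2^j,2^{j+1})\cap[m]$. An *interval* $J$ of a finite ordered set is a set of consecutive elements, and $\partial J$ consists of its first and last elements.

## 2 Lower Bound for Learning PBD Powers

### 2.1 Preliminaries

**Fact 2.1** ([3, Theorem 7.1]; [5, Proposition B.4]). *A PBD with mean $\mu$ and variance $\sigma^2$ is within distance $7.6/\sigma$ of $N(\mu,\sigma^2)$ rounded to the nearest integer. For $\sigma_1\le\sigma_2$,*
$$d_{\rm tv}\big(N(\mu_1,\sigma_1^2),N(\mu_2,\sigma_2^2)\big)\le\frac{|\mu_1-\mu_2|}{2\sigma_1}+\frac{\sigma_2^2-\sigma_1^2}{2\sigma_1^2}.$$

In this section we assume the hypotheses of Theorem 1.1 and put $\eta=n^{-1/8}$.

**Lemma 2.1.** *Let $1\le r\le D/2$ and $D\le s\log n$. Let $\phi_1,\dots,\phi_D:[m]\to\mathbb R$, and put $\phi_S=\sum_{i\in S}\phi_i$. Suppose each $S\subseteq[D]$ with $|S|\le r$ is assigned an $s$-valued PBD, with powers $P^S_t$, means $\mu_S(t)$ and variances $\sigma_S^2(t)$, such that:*

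*(a) $\sum_i\phi_i(t)^2=O(\varepsilon^2)$ for all $t$;*

*(b) $\max_t|\phi_S(t)-\phi_{S'}(t)|\ge10\varepsilon$ for $S\ne S'$;*

*(c) every $t\in[m]$ is regular or silent. Regular means that, at $t$ and for all $S$,*
$$\sigma_\emptyset\ge1/\eta,\qquad \mu_S=\mu_\emptyset+\sigma_\emptyset(\phi_S+O(\eta)),\qquad \sigma_S^2=(1+O(\eta))\sigma_\emptyset^2.$$
*Silent means that all $\phi_i(t)$ vanish and $d_{\rm tv}(P^S_t,P^\emptyset_t)\le\eta$ for all $S$.*

*Then $Q=\Omega(D\log(r/\delta)/\varepsilon^2)$.*

*Proof.* Take a learner with at most $N$ expected queries. We may assume $N\le n^{4c}$. By (b) and Fact 2.1, any two instances are at distance at least $3\varepsilon-O(\eta)>2\varepsilon$ at some power. So a correct output identifies $S$. Stop the learner after $N_1=\lceil10N/\delta\rceil\le n^{6c}$ queries, which adds at most $\delta/10$ to its error.

Now consider an oracle that answers $t$ with $Y\sim N(\phi_S(t),1)$. At a regular $t$, give the learner the rounding of $\mu_\emptyset(t)+\sigma_\emptyset(t)Y$. At a silent $t$, give it a sample of $P^\emptyset_t$. Each simulated answer is within distance $O(\eta)$ of a true one, and $\eta N_1^2=o(\delta)$. Hence we recover $S$ from the Gaussian oracle with error at most $1.2\delta$ and $N+o(1)$ expected queries. Let $\mathbb P_S$ be the law of this experiment.

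Choose $(S,i)$ uniformly subject to $|S|=r-1$ and $i\notin S$. Let $q_{S,i}$ be the probability of the output $S$ under $\mathbb P_{S\cup\{i\}}$. For a given set $S\cup\{i\}$, the $r$ possible outputs $S$ are distinct and wrong. So the average of $q_{S,i}$ is at most $1.2\delta/r$. The chain rule and data processing give
$$\tfrac12\,\mathbb E_S\sum_{\text{queries }t}\phi_i(t)^2=D_{\rm kl}(\mathbb P_S\|\mathbb P_{S\cup\{i\}})\ge0.7\ln(1/q_{S,i})-\ln2.$$
By (a), the left side averages to $O((N+o(1))\varepsilon^2/D)$. By Jensen's inequality, the right side averages to at least $0.7\ln(r/(1.2\delta))-\ln2$. This is $\Omega(\log(r/\delta))$ because $r/\delta\ge4$. ∎

### 2.2 The Proof of Theorem 1.1

We give three constructions. The first hides small groups of parameters at unknown scales.

**Lemma 2.2.** *If $s\le1000\log m$, then $Q=\Omega(\min\{\log m,s\log n\}\log(s/\delta)/\varepsilon^2)$.*

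*Proof.* Let $B=n^{1/4}$, $h=\min\{\lfloor s/2\rfloor,\lfloor\log_Bm\rfloor\}$ and $g=\lfloor n/h\rfloor$. The base instance has $h$ groups with sizes in $[g,2g]$. Group $j$ has parameter $e^{-\lambda_j}$, where $\lambda_j=B^{-j}$. For all $j$ and $t$,
$$\sigma_\emptyset^2(t)\ge ge^{-\lambda_jt}(1-e^{-\lambda_jt})\ge g\lambda_jt\,e^{-2\lambda_jt}.\tag{1}$$

Index the functions $\phi$ by the powers $\tau$ of $10^4$ that lie in $[B^{j-1/2},B^j/2]$ for some $j\in[h]$. Their number is $D\asymp h\log n\asymp\min\{\log m,s\log n\}$. Put $r=\min\{\lfloor s/2\rfloor,\lfloor D/2\rfloor\}$, so that $r=\Omega(s)$.

For such $\tau$ and its index $j$, we have $g\lambda_j\tau\ge n^{3/4}$. The groups $j'\ge j$ contribute at most $4g\lambda_j\tau$ to the variance at $\tau$, and the others contribute at most $ne^{-\sqrt B}$. Hence $\sigma_\emptyset^2(\tau)\le5g\lambda_j\tau$.

To form instance $S$, for each $\tau\in S$ change $k_\tau=\lceil200\varepsilon\sqrt{g\lambda_j\tau}\rceil$ parameters of its group $j$ to $e^{-1/\tau}$. There are enough parameters for this, and the result has at most $h+r\le s$ values. The change for $\tau$ lowers the mean by
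$$u_\tau(t)=k_\tau(e^{-\lambda_jt}-e^{-t/\tau}),\qquad 0\le u_\tau(t)\le k_\tau e^{-\lambda_jt}\min\{1,t/\tau\}.$$
Our two bounds on the variance give
$$\frac{u_\tau(t)}{\sigma_\emptyset(t)}\le400\varepsilon\min\{\sqrt{t/\tau},\sqrt{\tau/t}\},\qquad \frac{u_\tau(\tau)}{\sigma_\emptyset(\tau)}\ge200\varepsilon\,\frac{e^{-1/2}-e^{-1}}{\sqrt5}\ge20\varepsilon.$$

Let $\phi_\tau=-u_\tau/\sigma_\emptyset$ where $\sigma_\emptyset\ge1/\eta$, and let $\phi_\tau=0$ elsewhere. The first case includes every $t\le B^h$, by (1) with a $j$ such that $\lambda_jt\in[1/B,1]$.

Condition (a) follows by summing a geometric series. For (b), evaluate at some $\tau\in S\triangle S'$. The other indices contribute at most $400\varepsilon\cdot2/99<10\varepsilon$.

For (c), note that $x(1-x)$ is $1$-Lipschitz on $[0,1]$. So $|\sigma_S^2-\sigma_\emptyset^2|\le\sum_\tau u_\tau=O(\sigma_\emptyset)$, and every $t$ with $\sigma_\emptyset(t)\ge1/\eta$ is regular. Any other $t$ exceeds $B^h$, so (1) gives $e^{-\lambda_jt}\le2n^{1/4}/g$ for all $j$. Coupling the trials then gives
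$$d_{\rm tv}(P_t^S,P_t^\emptyset)\le\sum_{\tau\in S}u_\tau(t)=O(sn^{1/4}/\sqrt g)\le\eta.$$
Lemma 2.1 applies. ∎

The second construction places many values at each scale and moves them slightly.

**Lemma 2.3.** *If $s>1000\log m$, then $Q=\Omega(s\log(s/\delta)/\varepsilon^2)$.*

*Proof.* Let $k=\lfloor s/(1000\log m)\rfloor$, so that $e^{5k}\le n^{0.01}$. For $0\le j\le\lceil k\ln m\rceil$ put
$$y_j=\tfrac12e^{-j/k},\qquad z_j=\frac{1-y_j}{1+y_j}=e^{-\lambda_j}.$$
Then $2y_j\le\lambda_j\le2.2y_j$ and $z_j\ge1/3$. The base instance has $g_j\ge n/(2s)$ parameters equal to $z_j$. Every $t\in[m]$ has some $j$ with $\lambda_jt\asymp1$, so $\Omega(n/s)\le\sigma_\emptyset^2(t)\le n$.

Let $d=\lfloor\frac12k\ln m\rfloor\asymp s$, and for $a\in\mathbb R^d$ let $R_a(t)=\sum_{j<d}a_j\lambda_jt\,z_j^t$. We claim that
$$\|a\|_\infty\le6\pi n^{0.01}\max_{t\in[m]}|R_a(t)|.\tag{2}$$

Fix $i<d$ and consider
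$$H(z)=\Big(\frac{1-z_i}{1-z_iz}\Big)^2\prod_{j<d,\ j\ne i}\frac{z-z_j}{1-z_jz}=\sum_{t\ge1}h_tz^{t-1}.$$
The mean of $|H|$ on the unit circle is $(1-z_i)/(1+z_i)=y_i$. Hardy's inequality [8, §3.6] bounds $\sum_t|h_t|/t$ by $\pi$ times this mean. At $z_i$, the product has modulus
$$\prod_{j\ne i}\tanh\frac{|i-j|}{2k}\ge\exp\Big(-4k\int_0^\infty\ln\coth x\,dx\Big)=e^{-\pi^2k/2}\ge n^{-0.01}.$$
Since $\sum_th_tR_a(t)/t=a_i\lambda_iz_iH(z_i)$, we obtain (2) with the maximum taken over all integers $t\ge1$. For $t>m$ we have $|R_a(t)|\le s\sqrt m\,e^{-\sqrt m}\|a\|_\infty$, because $\lambda_j\ge m^{-1/2}$ for $j<d$. This is too small to attain that maximum when $a\ne0$, so (2) follows.

Hence the functions $R_a/\sigma_\emptyset$ on $[m]$ form a $d$-dimensional space $V$. Let $e_t\in V^*$ be evaluation at $t$. Choose the inner product whose unit ball is the ellipsoid of least volume containing all $\pm e_t$. By John's theorem [12], $I=\sum_tc_te_te_t^\top$ for some $c_t\ge0$ with $\sum_tc_t=d$.

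Taking traces, every subspace of dimension at least $d/2$ receives a projection of length at least $1/2$ from some $e_t$. As in Dvoretzky and Rogers [9], choose $t_1,\dots,t_D$ successively, where $D=\lfloor d/2\rfloor$, so that each $e_{t_i}$ is at distance at least $1/2$ from the span of its predecessors. Let $v_1,\dots,v_D$ be their Gram–Schmidt vectors, and put $\phi_i(t)=20\varepsilon\langle e_t,v_i\rangle$. Then $\phi_i\in V$ and (a) holds. For (b), evaluate at $t_i$, where $i=\min(S\triangle S')$.

Take $r=\lfloor D/2\rfloor$. Write $\sigma_\emptyset\phi_S=R_a$, and form instance $S$ by replacing $z_j$ with $z_j^{1+x_j}$, where $x_j=-a_j/g_j$. We have $|R_a|\le5\sqrt{ns}$ on $[m]$, so (2) gives $\|x\|_\infty\le n^{-0.48}$. Taylor's theorem gives, uniformly in $t$,
$$\mu_S=\mu_\emptyset+R_a+O(n\|x\|_\infty^2),\qquad\sigma_S^2=\sigma_\emptyset^2+O(n\|x\|_\infty).$$
Thus every $t$ is regular, and Lemma 2.1 applies. ∎

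The two lemmas give the first term of Theorem 1.1. If $\log m<n^4$, that term absorbs $s\log\log m$, which is then at most both $4s\log n$ and $s\log s+\log m$.

Suppose therefore that $\log m\ge n^4$. Let $\ell=\lfloor\sqrt{\log m}\rfloor$ and $M=\lfloor\ell/s\rfloor$. For $j\in[s-1]$ choose $x_j$ uniformly from $\{(j-1)M+1,\dots,jM\}$, and put $p_j=\exp(-2^{-\ell x_j})$. All other parameters are $0$.

Given a query $t$, at most one of these ranges contains the integer nearest to $(\log t)/\ell$. Except with probability $s2^{-\ell/2}$, all other trials have outcomes determined by $t$ alone. So the answer is one of two values known in advance.

If $x_j<x_j'$, the two instances are at distance $1-1/e-o(1)>2\varepsilon$ at $t=2^{\ell x_j}$. So a learner must identify $x$. Suppose it uses $N\le s\log\log m$ expected queries. Stopping it after $10N$ queries gives a procedure that identifies $x$ with probability at least $1/2$ from $10N$ binary answers. Therefore $2^{10N}\ge M^{s-1}/2$, and $N=\Omega(s\log\log m)$. ∎

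## 3 Upper Bound for Learning Means and Variances

### 3.1 Preliminaries

From now on $\mathbf p$ is $s$-valued and $\varepsilon,\delta=\Omega(1/n)$. Let $\Lambda=\lceil C\log((s\log n)/\delta)\rceil$ for a large constant $C$.

A procedure has *cost* $B$ if it is correct on an event $\mathcal G$ of probability $1-O(\delta)$, and its number of queries $N$ satisfies $\mathbb E[N\mathbf 1_{\mathcal G}]=O(B)$.

**Fact 3.1.** *For $x>0$ and $\rho<1/2$, one can estimate $F_\nu(t)$ within $xw(t)^\nu$, with failure probability $\rho$, from $O(1+(x^{-2}+x^{-1/2})\ln(1/\rho))$ samples of $P_t$.*

*Proof.* For independent samples $X,X'$, the statistics $X$ and $X-(X-X')^2/2$ are unbiased for $F_1(t)$ and $F_2(t)$. By Bernstein's inequality, their errors exceed $xw^\nu$ with probability $O(e^{-\Omega(\sqrt x)})$. Take a median of such statistics when $x$ exceeds a large constant, and a median of means otherwise. ∎

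The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *For every PBD, $g(t)=\ln(w^2(t)/t)$ is convex and decreasing on $(0,\infty)$. For an $s$-valued PBD, any $A$ blocks are covered by $O(s+A)$ disjoint real intervals, each inside some $[T,2T)$, on each of which $g$ is within $O(1)$ of an affine function.*

**Lemma 3.2.** *Let $J$ be an interval of integers of length $\ell$, and let $k\ge1$ be an integer. There is a set $J'\subseteq J$ of $O(k^2)$ points such that*
$$\max_J|f|\le2\max_{J'}|f|+3M2^{-k}$$
*whenever $f$ is analytic and bounded by $M$ on the closed disc of radius $\ell$ about the midpoint of $J$.*

### 3.2 Discussion

An exponential sum with $s$ terms can have about $s$ degrees of freedom in any one block. Treating $A$ blocks separately would therefore cost about $sA$. The next lemma shows that the blocks share these degrees of freedom, so that $O(s+A)$ points suffice. Those points depend on $\mathbf p$, and we then show how to find substitutes for them by noisy search.

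**Lemma 3.3.** *Let $\mathcal X$ be a subset of $A$ blocks, $\nu\in\{1,2\}$ and $0<\gamma<1$. Then $\mathcal X$ has a partition into $O((s+A)/\gamma)$ intervals, called cells, with the following property. Let $G$ be any nonnegative combination of finitely many real exponentials, and let $f=G-F_\nu$. For every interval $I$ inside a cell,*
$$\max_I\frac{|f|}{w^\nu}\le O(1)\max_{\partial I}\frac{|f|}{w^\nu}+\gamma\max_{\mathcal X}\frac{|f|}{w^\nu}.$$

*Proof.* **Minorants.** Put $u=w^\nu=t^{\nu/2}e^{\nu g/2}$. For each interval $J\subseteq[T,2T)$ of Lemma 3.1, let $l_J$ be the tangent to $g$ at the midpoint of $J$. Then $l_J\le g$ everywhere. Also $g-l_J=O(1)$ on $J$, because its values at the two ends add up to a second difference of $g$. Define
$$v_J(t)=T^{\nu/2}(t/T)e^{-t/T}e^{\nu l_J(t)/2}=\kappa_Jte^{-\beta_Jt}.$$
Since $xe^{-x}\le x^{\nu/2}$, we have $0<v_J\le u$ on $(0,\infty)$. On $J$ we have $u\le Kv_J$ for an absolute constant $K\ge1$. Put $\eta=1/(8K)$.

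**An equioscillating function.** Let $\mathcal R$ consist of the decay rates of $F_\nu$ and all the $\beta_J$, and let $r=|\mathcal R|=O(s+A)$. If $|\mathcal X|<2r$, use singletons as cells. Otherwise let $V$ be the kernel of
$$\mathcal L=\prod_{\lambda\in\mathcal R}\Big(\frac d{dt}+\lambda\Big)^2.$$
It is spanned by the functions $e^{-\lambda t}$ and $te^{-\lambda t}$ with $\lambda\in\mathcal R$.

Approximate one function $te^{-\lambda t}$ by the other $2r-1$ functions, which form a Chebyshev system, in the norm $\max_{\mathcal X}|\cdot|/u$. By Chebyshev's alternation theorem [1, Chapter 3], the normalised error $U\in V$ of the best approximation has $|U|\le u$ on $\mathcal X$, and $U/u$ alternates between $1$ and $-1$ at $2r$ points of $\mathcal X$.

**Counting critical points.** By continuity we may assume that $G$ has a positive term whose rate is outside $\mathcal R$. Then $\mathcal Lf>0$ everywhere, since $\mathcal L$ annihilates $F_\nu$ and multiplies each exponential by a square. Rescale $f$ so that $\max_{\mathcal X}|f|/u=1$. (If this maximum is $0$, there is nothing to prove.)

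Let $h=U\pm\eta f$ and $H=e^{\beta_Jt}h$. By Rolle's theorem, a factor $\frac d{dt}+\lambda$ reduces the number of zeros by at most one. So $H''$ has at most $2r-2$ zeros. Since $(t^2(H/t)')'=tH''$,
$$h/v_J\ \text{ has at most }2r-1\text{ critical points in }(0,\infty).\tag{3}$$
The same holds for $h=U$, unless $H''\equiv0$. In that case $U/v_J$ is monotone.

**The cells.** The function $U$ has $2r-1$ zeros. Suppose $k_J$ of them lie in $J$. Each of the $2r-2$ gaps between consecutive zeros contains a critical point of $U/v_J$, and at most $k_J+1$ gaps meet $J$. By (3), $U/v_J$ has at most $k_J+3$ monotone pieces on $J$.

Also $|U/v_J|\le K$ on $J\cap\mathcal X$. We can therefore cut $J\cap\mathcal X$ into $O((k_J+1)/\gamma)$ cells on which $U/v_J$ varies by at most $\eta\gamma$. This gives $O((s+A)/\gamma)$ cells in total, and they do not depend on $G$.

**The inequality.** Let $a<t<b$ lie in one cell of $J$, and write $\tilde f=f/v_J$. It suffices to prove
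$$|\tilde f(t)|\le\max\{|\tilde f(a)|,|\tilde f(b)|\}+\gamma.$$
Replacing $U$ by $-U$ if necessary, assume $U/v_J\ge-1/2$ on the cell. If the inequality fails, then for one choice of sign the function $Z=(U\pm\eta f)/v_J$ satisfies
$$-5/8\le Z(t)<\min\{Z(a),Z(b)\}.$$

At the negative alternation points $Z\le-7/8$, and at the positive ones $Z\ge7/8$. The cell contains no negative alternation point. So it lies between two consecutive negative ones, or before the first, or after the last. In that stretch, delete the positive alternation point if there is one, and insert $a,t,b$.

We obtain at least $2r+2$ points along which $Z$ alternately rises and falls. Hence $Z$ has at least $2r$ critical points, which contradicts (3). ∎

We state the search problem abstractly. An ordered set $\mathcal N$ of $N<2^\Lambda$ points has a hidden partition into at most $d$ cells. A *round* is given by a function $\Delta$ on the intervals of $\mathcal N$, with $\Delta(J)\le1$ whenever $J$ lies in a cell. The function $\Delta$ may depend on earlier rounds, but the cells stay fixed.

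A *reliable test* returns $\Delta(J)$ within $\pm1$. A *cheap test* does so with probability at least $0.99$, conditionally on the past.

**Lemma 3.4.** *Give the rounds integer depths $M_1\le M_2\le\dots\le\Lambda$, and call round $i$ shallow if $M_i<\Lambda$. Suppose that $\sum M_i=O(\Lambda)$ and $\sum2^{-M_i}\le1/\Lambda$, both sums being over the shallow rounds.*

*There is a strategy that, in each round, partitions $\mathcal N$ into reliably tested intervals with $\Delta\le5$. It proceeds in moves, and a move in round $i$ uses $O(M_i)$ cheap tests and two reliable tests. The expected numbers $k_i$ of moves satisfy $\sum_{i\text{ shallow}}k_iM_i=O(d\Lambda)$, and $k_i=O(d)$ in every other round.*

The proof is in Appendix A.3. Its point is that all shallow rounds together cost as much as one full search per cell.

### 3.3 The Estimation Procedures

**Proposition 3.1.** *Let $\mathcal T$ be a union of at most $A=O(s\log n)$ blocks, and let $\Omega(n^{-2})\le\alpha\le1$. At cost $(s+A)\Lambda/\alpha^2$ one can estimate $F_\nu(t)$ within $\alpha w(t)^\nu$ for all $t\in\mathcal T$ and $\nu=1,2$.*

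*Proof.* **A net.** Let $t\le t'\le t(1+1/\log n)$. Each term $p_i^t(1-p_i^t)$ with $p_i^t\ge1/n$ loses at most a factor of $2$ from $t$ to $t'$, and the other terms sum to at most $1$. Hence $w^2(t)\le2w^2(t')$. By Lemma 3.1, also $w^2(t')\le2w^2(t)$.

Cut each block into $O(\log n)$ such windows, and apply Lemma 3.2 to each with $k=\lceil5\log n\rceil$. The function $f=F_\nu^{\mathbf q}-F_\nu$ is bounded by $2n$ on the right half-plane. So we get a known set $\mathcal N$ of $N=O(A\log^3n)$ points such that, for all $\mathbf q\in[0,1]^n$,
$$\max_{\mathcal T}|f|/w^\nu\le O(1)\max_{\mathcal N}|f|/w^\nu+n^{-3}.\tag{4}$$

Below, a *reliable estimate* is one from Fact 3.1 with $\rho=e^{-\Lambda}$. It is computed at most once for each point and accuracy. There are $O(N^2+N\log n)$ possible reliable estimates. We regard them as drawn in advance and condition on all being accurate, which has probability $1-O(\delta)$. Cheap tests use fresh samples.

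**Learning the weight.** For an interval of $\mathcal N$ with ends $a,b$, let $\Delta$ be the height of the chord of $g$ above $g$ at $\lfloor(a+b)/2\rfloor$, divided by a large constant. Then $\Delta\le1$ inside the intervals of Lemma 3.1.

Estimates of $F_1,F_2$ within $w^\nu/4$ give $g$ within $\ln2$. So cheap tests take $O(1)$ samples and reliable tests take $O(\Lambda)$. Run Lemma 3.4 with one round of depth $\Lambda$.

If $b-a\ge2$, the tested point lies in the middle third of $[a,b]$. By convexity, the chord is then within $O(1)$ of $g$ on each output interval. At cost $(s+A)\Lambda$ we therefore know a function $u\asymp w^\nu$ on $\mathcal N$.

Fix $\nu$, and write $F=F_\nu$ and $\|f\|_J=\max_J|f|/u$. Lemma 3.3, with a small constant $\gamma$, gives $d=O(s+A)$ hidden cells of $\mathcal N$ and a constant $C_0$ such that
$$\|G-F\|_J\le C_0\|G-F\|_{\partial J}+\tfrac1{24}\|G-F\|_{\mathcal N}\tag{5}$$
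for every $J$ inside a cell and every $G=F_\nu^{\mathbf q}$.

**Coarse phase.** Maintain a partition of $\mathcal N$ into intervals, starting with a single part. At both ends of every part, take a reliable estimate of $F$ with error $\Lambda^2u$. Each takes $O(1)$ samples. Let $\mathcal F$ be the set of all $F_\nu^{\mathbf q}$, $\mathbf q\in[0,1]^n$, that agree with the estimates within this error. It contains $F$.

While the diameter $\omega$ of $\mathcal F$ in $\|\cdot\|_{\mathcal N}$ exceeds $8C_0\Lambda^2$, halve a part on which the diameter is attained. This part is not inside a cell, for otherwise (5) would give $\omega\le4C_0\Lambda^2+\omega/12$. Hence at most $d$ parts are halved at each depth, and the phase uses $O(d\log N)=O(d\Lambda)$ samples.

**Fine phase.** Start with $W=8C_0\Lambda^2$. We maintain that $F\in\mathcal F$ and that $\|G-F\|_{\mathcal N}\le W$ for all $G\in\mathcal F$. Each round halves $W$, using
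$$\Delta(J)=\frac{12}W\sup_{G,H\in\mathcal F}\Big(\|G-H\|_J-C_0\|G-F\|_{\partial J}-C_0\|H-F\|_{\partial J}\Big).$$
By (5), $\Delta\le1$ inside cells. The only unknowns in $\Delta(J)$ are the values of $F$ on $\partial J$. Estimating them within $\zeta u$, where $\zeta=W/(24C_0)$, gives $\Delta(J)$ within $\pm1$.

After the round, keep those $G$ that are within $\zeta u$ of the reliable estimates at the ends of all output intervals. Then $F$ survives. Taking $H=F$ shows that every survivor has $\|G-F\|_{\mathcal N}\le5W/12+2C_0\zeta=W/2$.

Use the depth $M=\lceil\Lambda\max\{1,W\}^{-1/4}\rceil$. There are $O(\log\Lambda)$ shallow rounds, each of depth $\Omega(\sqrt\Lambda)$, and their depths sum to $O(\Lambda)$. So Lemma 3.4 applies. By Fact 3.1, a move takes $O(M(1+W^{-2}))$ samples.

Stop when $W$ is a small constant times $\alpha$. The total cost is $d\Lambda/\alpha^2$, and by (4) any surviving $G$ is a valid estimate. ∎

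When $s/\delta$ is small, $\Lambda$ is larger than the factor $\log(s/\delta)$ that we want. We remove this loss by fitting a candidate on a few points and then checking it.

For a vector $\mathbf q$, let
$$E_{\mathbf q}(t)=\max_\nu|F_\nu(t)-F_\nu^{\mathbf q}(t)|/w_{\mathbf q}(t)^\nu,$$
so that $|w^2-w_{\mathbf q}^2|\le2E_{\mathbf q}w_{\mathbf q}^2$. Given estimates $y_\nu(t)$ with error at most $\alpha w^\nu$, where $\alpha\le1/100$, say that $\mathbf q$ *fits* them if $|y_\nu-F^{\mathbf q}_\nu|\le\alpha w_{\mathbf q}^\nu$. The true vector fits. Any vector that fits has $E_{\mathbf q}\le\alpha(2+2E_{\mathbf q})$, and hence $E_{\mathbf q}\le4\alpha$, at the estimated points.

**Proposition 3.2.** *If $A\ge\log n$, the cost in Proposition 3.1 can be reduced to $(s+A)\log(s/\delta)/\alpha^2$.*

*Proof.* Assume $s/\delta\le(\log n)^{1/10}$, since otherwise $\Lambda=O(\log(s/\delta))$. Then $s^2\sqrt A\,\Lambda^3=O(A)$. It suffices to achieve error $O(\alpha)$ for small $\alpha$.

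Divide $\mathcal T$, in order, into $O(\sqrt A)$ *bunches* of at most $\lceil\sqrt A\rceil$ blocks. Take reliable estimates with error $\alpha w^\nu$ at the first point of each bunch, and choose an $s$-valued $\mathbf q$ that fits them.

Call a bunch *bad* if $E_{\mathbf q}>4\alpha$ somewhere in it. The functions $(F_\nu-F_\nu^{\mathbf q})^2-16\alpha^2w_{\mathbf q}^{2\nu}$ are exponential sums with $O(s^2)$ terms. So the set $\{t>0:E_{\mathbf q}(t)>4\alpha\}$ has $O(s^2)$ components. None of them contains the first point of a bunch. Hence there are $O(s^2)$ bad bunches.

Apply Lemma 3.3 to the known vector $\mathbf q$, on each bunch, with $\gamma=1/2$ and both values of $\nu$. The cell endpoints form $O(\sqrt A)$ *checkpoints* per bunch. Taking $G=F_\nu$ shows that the maximum of $E_{\mathbf q}$ on a bunch is at most a constant times its maximum on the checkpoints.

Estimates with error $\alpha w^\nu$ determine $E_{\mathbf q}(t)$ within $\alpha(1+2E_{\mathbf q}(t))$. So they distinguish $E_{\mathbf q}\le4\alpha$ ("pass") from $E_{\mathbf q}\ge8\alpha$ ("fail"). At each checkpoint, run this test with error probability $(\delta/s)^{2i}$ for $i=1,\dots,\Lambda$, stopping at the first pass. Flag the bunch if some checkpoint fails all $\Lambda$ tests.

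A checkpoint of a good bunch takes $O(\log(s/\delta)/\alpha^2)$ expected samples, and it causes a flag with probability at most $e^{-\Lambda}$. The checkpoints of bad bunches take $O(s^2\sqrt A\,\Lambda^3/\alpha^2)$ samples in total. A bad bunch that has a checkpoint with $E_{\mathbf q}\ge8\alpha$ escapes the flag with probability at most $2(\delta/s)^2$.

So with probability $1-O(\delta)$, only $O(s^2)$ bunches are flagged, and $E_{\mathbf q}=O(\alpha)$ on all the others. Output $F_\nu^{\mathbf q}$ on the unflagged bunches. Apply Proposition 3.1 to the union of the flagged ones, at cost $s^2\sqrt A\,\Lambda/\alpha^2$. ∎

## 4 Upper Bound for Learning PBD Powers

### 4.1 Preliminaries

Two tasks remain. We must find the blocks in which the powers are not almost deterministic. We must also treat powers whose variance is too small for a normal approximation. The following lemmas, proved in Appendix B, do this.

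**Lemma 4.1.** *At cost $s\log\log m$ one can find a union $\mathcal T$ of $O(\min\{\log m,s\log n\})$ blocks and, for each $t\in[m]\setminus\mathcal T$, a point mass within distance $n^{-4}$ of $P_t$.*

**Lemma 4.2.** *Let $L=\lceil10\ln(1/\varepsilon)\rceil$. Given a set $\mathcal U\subseteq[m]$ on which $\varepsilon/5\le\sigma^2\le2\varepsilon^{-2}$, one can learn all $P_t$ with $t\in\mathcal U$ within distance $O(\varepsilon)$, at cost $s\Lambda L^{O(1)}/\varepsilon^2$.*

> **Algorithm 1: Powers of an $s$-valued PBD**
>
> 1. Find $\mathcal T$ by Lemma 4.1, and output the point masses outside $\mathcal T$.
> 2. Run Proposition 3.2 on $\mathcal T$ with $\alpha=\varepsilon/100$. Put $\hat\mu=\hat F_1$ and $\hat\sigma^2=\hat F_1-\hat F_2$.
> 3. Where $\hat\sigma^2\ge\varepsilon^{-2}$, output $N(\hat\mu,\hat\sigma^2)$ rounded to the nearest integer.
> 4. Where $\hat\sigma^2\le\varepsilon/4$, output the point mass at the integer nearest to $\hat\mu$.
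> 5. Apply Lemma 4.2 to the remaining indices.

### 4.2 The Proof of Theorem 1.2

After Step 2 we have $|\hat\mu-\mu|\le\varepsilon w/100$ and $|\hat\sigma^2-\sigma^2|\le\varepsilon w^2/50$ on $\mathcal T$. So Step 3 has error $O(\varepsilon)$, by Fact 2.1.

In Step 4 we have $\sigma^2\le\varepsilon/3$. Let $k$ be the sum of the likelier outcomes of the trials. Since $\min\{x,1-x\}\le2x(1-x)$, both $1-P_t(k)$ and $|\mu-k|$ are at most $2\sigma^2$. Thus $\hat\mu$ rounds to $k$, and the error is at most $\varepsilon$. The remaining indices satisfy the hypothesis of Lemma 4.2.

Since $m\ge\sqrt n$, we may take $A\asymp\min\{\log m,s\log n\}$ with $A\ge\log n$. For some constant $b$, the total cost is
$$s\log\log m+(s+A)\frac{\log(s/\delta)}{\varepsilon^2}+\frac{s\Lambda L^b}{\varepsilon^2}.$$
If $s/\delta>(\log n)^{1/10}$, then $\Lambda=O(\log(s/\delta))$. Otherwise $s\Lambda L^b\le s\Lambda^2+sL^{2b}=O(A+sL^{2b})$. In both cases the cost is within the claimed bound.

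Finally, divide $\varepsilon$ and $\delta$ by a large constant, and restart the algorithm whenever it exceeds a large constant times its cost. By Markov's inequality, each attempt finishes with probability at least $1/2$. So the expected number of queries is at most twice the budget, and restarting at most doubles the error probability. ∎

## A Appendix: Learning Means and Variances

### A.1 The Proof of Lemma 3.1

Let $e^{-\lambda_j}$, with $\lambda_1<\lambda_2<\cdots$, be the distinct parameters in $(0,1)$, and let $n_j$ be their multiplicities. Then
$$\frac{w^2(t)}t=\int_0^\infty e^{-xt}\,dx+\sum_jn_j\int_{\lambda_j}^{2\lambda_j}e^{-xt}\,dx.$$
This is the Laplace transform of a positive measure, so it is decreasing and log-convex.

The second claim is trivial if $\sigma\equiv0$. Otherwise write $\sigma^2=\sum_jv_j$, where $v_j=n_je^{-\lambda_jt}(1-e^{-\lambda_jt})$. The logarithmic derivative $-\lambda+\lambda/(e^{\lambda t}-1)$ decreases in $\lambda$. So $v_i/v_j$ increases in $t$ for $i<j$.

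Let $j(t)$ be the least $j$ with $\sum_{i\le j}v_i\ge\sigma^2/2$. It is monotone in $t$, so it has at most $s$ intervals of constancy. On the interval where $j(t)=j$, both $\sum_{i\le j}v_i/v_j$ and $\sum_{i\ge j}v_i/v_j$ lie between $\sigma^2/(2v_j)$ and $\sigma^2/v_j$. The first is nondecreasing and the second is nonincreasing. Hence $\sigma^2/v_j$ varies by at most a factor of $2$. That is, on each of at most $s$ intervals there are $\kappa,\lambda>0$ with
$$\sigma^2(t)\asymp\kappa e^{-\lambda t}(1-e^{-\lambda t}).\tag{6}$$

Intersect these intervals with the $A$ dyadic intervals. On each of the at most $s+A$ pieces, $\sigma^2\asymp\kappa'e^{-\lambda t}$ for some $\kappa'$. Split once more where $\kappa'e^{-\lambda t}=1$. On each resulting interval, both $\ln w^2$ and $\ln t$ are within $O(1)$ of affine functions. ∎

### A.2 The Proof of Lemma 3.2

If $\ell\le8k^2$, take $J'=J$. Otherwise take $O(k^2)$ points, including the ends, with gaps at most $\ell/(4k^2)$. By Cauchy's estimates, the degree-$k$ Taylor polynomial $R$ of $f$ is within $M2^{-k}$ of $f$ on the real segment spanned by $J$. On this segment, Markov's polynomial inequality gives $\|R'\|_\infty\le2k^2\|R\|_\infty/\ell$. So $\|R\|_\infty\le2\max_{J'}|R|$, and the claim follows. ∎

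### A.3 The Proof of Lemma 3.4

We first recall the walk of [10]. It finds one of at most $2^H$ ordered values with at most $9H$ comparisons, provided at most $H$ answers are false.

Hang an infinite chain of copies below each leaf of a binary search tree. At each step, compare the target with the two ends and the middle of the current range. Move up if the target appears to be outside the range, and down otherwise. A step with true answers advances one edge towards the far end of the correct chain, and any other step loses at most one edge. After $3H$ steps the net progress is at least $H$, so the walk is on the correct chain.

**A move.** Give each point of $\mathcal N$ the initial weight $\pi=1/N$. Weights persist across rounds, and each round covers $\mathcal N$ from left to right.

Let $M$ be the current depth, $a$ the first uncovered point, and $z$ the unknown last point of the cell of $a$. For $0\le k\le4^M$, let $b_k$ be the first $b\ge a$ with $\pi([a,b])\ge k2^{-M}$, or the last point of $\mathcal N$ if there is none. Let $k^*=\max\{k:b_k\le z\}$.

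1. Search for $k^*$ by the walk, with $H=2M+1$. Answer "is $k\le k^*$?" with yes if a cheap test of $[a,b_k]$ returns at most $2$. Let $\hat k$ be the result.
2. Test $[a,b]$ reliably for $b=b_{\hat k}$, and for the point $b$ of a uniformly random question of the walk. If some test returns at most $4$, output the longest interval that does. It has $\Delta\le5$.
3. If $\hat k<4^M$, multiply the weights strictly between $b_{\hat k}$ and $b_{\hat k+1}$ by $2^M$.

The weights changed in the last step previously summed to less than $2^{-M}$. So every weight stays at most $1$, and a move adds at most $1$ to the total weight.

**Progress.** Call a move *successful* if at least one of the following happens:

- (i) it covers $z$;
- (ii) it multiplies $\pi(z)$ by $2^M$;
- (iii) it covers weight at least $2^M$.

Call $b$ a *shortcut* if $b>z$ and $\Delta([a,b])\le3$. An accurate cheap test gives the true answer at every point that is not a shortcut. By Markov's inequality, with probability at least $0.82$ fewer than $H/2$ cheap tests are inaccurate. Suppose this happens.

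If at least $H/2$ questions concern shortcuts, the random question is a shortcut with probability at least $1/18$, and then (i) holds. Otherwise $\hat k=k^*$, so $[a,b_{\hat k}]$ is covered. In that case $b_{\hat k}=z$, or $b_{\hat k}<z<b_{\hat k+1}$, or $\hat k=4^M$ and $b_{\hat k}<z$. These cases give (i), (ii) and (iii), respectively. Thus each move succeeds with conditional probability at least $1/22$.

**Counting.** Outcome (i) occurs at most $d$ times per round. If $M=\Lambda$, then $2^M>N$, so (ii) and (iii) are impossible and $k_i\le22d$.

Let $K$ be the total number of moves in shallow rounds. The depths of all moves with outcome (ii) sum to at most $d\log N$, because weights stay in $[1/N,1]$. In shallow round $i$, outcome (iii) occurs at most $2^{-M_i}\min\{N,1+K\}$ times. Hence $\mathbb EK$ is finite, and
$$\mathbb EK\le O(d\Lambda)+22(1+\mathbb EK)/\Lambda.$$
This gives $\mathbb EK=O(d\Lambda)$. Summing over the shallow rounds,
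$$\sum k_iM_i\le22\Big(d\sum M_i+d\log N+(1+\mathbb EK)\sum M_i2^{-M_i}\Big)=O(d\Lambda).\qquad∎$$

## B Appendix: Learning PBD Powers

### B.1 The Proof of Lemma 4.1

Write $p_j=e^{-1/\tau_j}$ with $\tau_j\in[0,\infty]$. The *grid* consists of the powers of $n^5$ in $[m]$. Regard one sample at each grid point as drawn in advance. With probability $1-O(n^{-4})$, at every grid point $x$ all trials with $\tau_j\ge n^5x$ succeed and all trials with $\tau_j\le n^{-5}x$ fail. Assume this event.

Start with the whole grid, and recursively bisect every range that has an interior grid point and unequal samples at its ends. Whenever an end is queried, also query the grid points within four steps of it. A range $[a,b]$ is bisected only if some $\tau_j$ lies in $(an^{-5},bn^5)$. So $O(s)$ ranges are bisected at each depth, and we make $O(s\log\log m)$ queries.

Call $t$ *idle* if two queried points $a\le tn^{-10}$ and $b\ge tn^{10}$ returned the same value $k$. Then
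$$\#\{j:\tau_j\ge tn^{-5}\}\le k\le\#\{j:\tau_j>tn^5\}.$$
Both inequalities must be equalities, so $P_t$ is within $n^{-4}$ of the point mass at $k$.

Now suppose that $t$ is not within a factor $n^{40}$ of $1$, of $m$, or of any $\tau_j$. Let $[a,b]$ be a final range containing $t$. If $a\le tn^{-10}$ and $b\ge tn^{10}$, the samples at its ends are equal, and $t$ is idle. Otherwise some end $x$ is within a factor $n^{10}$ of $t$. The queried points $xn^{\pm20}$ then both return $\#\{j:\tau_j>t\}$, and again $t$ is idle.

So the indices that are not idle meet $O(s\log n)$ of the $O(\log m)$ blocks. Let $\mathcal T$ be the union of these blocks. ∎

### B.2 The Proof of Lemma 4.2

The right side of (6) is $\asymp\kappa\lambda t$ for $\lambda t\le1$ and $\asymp\kappa e^{-\lambda t}$ for $\lambda t\ge1$. It therefore stays in a range of ratio $O(\varepsilon^{-3})$ for only $O(L)$ blocks. So $\mathcal U$ meets $O(sL)$ blocks. Run Proposition 3.1 on them with $\alpha=\varepsilon/L^2$, and choose a vector $\mathbf q'$ that fits the estimates.

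In each block, consider the integers between the first and last points of $\mathcal U$. There $w_{\mathbf q'}^2/t$ is decreasing and varies by a factor $O(\varepsilon^{-2})$. Cut these integers into $O(L^2)$ pieces on which both $t$ and $w_{\mathbf q'}^2/t$ vary by a factor at most $1+1/L$. Each piece $J$ has a number $v\in[1,O(\varepsilon^{-2})]$ such that, for every fitting $\mathbf q$ (including $\mathbf p$),
$$|w_{\mathbf q}^2-v|\le4v/L\quad\text{on }J.\tag{7}$$

Apply Lemma 3.2 to each piece, with $k$ a large multiple of $L$. This gives $O(sL^5)$ *nodes* in total. At each node, learn $P_t$ within distance $\alpha$ by [6], with failure probability $\delta/(sL^5)$. The cost so far is $s\Lambda L^{O(1)}/\varepsilon^2$.

Output the powers of any fitting $\mathbf q$ that is within $\alpha$ of the learned distribution at every node. Such a vector exists, since $\mathbf p$ qualifies. It remains to bound its error on a piece $J$. Let $\varphi_t(\theta)$, $|\theta|\le\pi$, be the characteristic function of $P_t$.

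**High frequencies.** We have $|\varphi_t|\le e^{-\sigma^2(1-\cos\theta)}\le e^{-2\sigma^2\theta^2/\pi^2}$. If $\theta^2v>100L$, then (7) gives $\sigma^2,\sigma_{\mathbf q}^2\ge v/2$. So $|\varphi_t|$ and $|\varphi_t^{\mathbf q}|$ are at most $e^{-L}$.

**Low frequencies.** Let $\theta^2v\le100L$. Factor $\varphi_t=\Gamma_t\Psi_t$, where
$$\Gamma_t=\exp\big(i\theta\mu(t)+\sigma^2(t)(e^{i\theta}-1-i\theta)\big),\qquad\Psi_t=\prod_j\psi(p_j^t),$$
$$\psi(x)=(1-x+xe^{i\theta})\exp\big(-i\theta x-x(1-x)(e^{i\theta}-1-i\theta)\big).$$
The function $\psi-1$ is entire in $(\theta,x)$. It vanishes at $x=1$, to second order at $x=0$, and to second order at $\theta=0$. Hence
$$|\psi(x)-1|=O(\theta^2|x|^2|1-x|)\qquad(|x|\le1).$$

Fix $t\in J$. Every $z$ in the disc of Lemma 3.2 has $\operatorname{Re}z\ge t/2$ and $|z|\le2t$. So $|p^z|^2|1-p^z|\le4p^t(1-p^t)$ for all $p\in[0,1]$. Thus $\Psi_z$ and $\Psi_z^{\mathbf q}$ are analytic on the disc and bounded there by $e^{O(\theta^2v)}=e^{O(L)}$. Lemma 3.2 gives
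$$\max_J|\Psi-\Psi^{\mathbf q}|\le2\max_{J'}|\Psi-\Psi^{\mathbf q}|+\alpha.\tag{8}$$

Because $\mathbf q$ fits, $\Gamma_t/\Gamma_t^{\mathbf q}=1+O(\alpha L)$. Therefore
$$\varphi_t-\varphi_t^{\mathbf q}=\Gamma_t(\Psi_t-\Psi_t^{\mathbf q})+\varphi_t^{\mathbf q}(\Gamma_t/\Gamma_t^{\mathbf q}-1)=\Gamma_t(\Psi_t-\Psi_t^{\mathbf q})+O(\alpha L).$$
At the nodes, the left side is $O(\alpha)$. By (7), $|\Gamma_t|=e^{-\sigma^2(t)(1-\cos\theta)}\le1$ varies by a constant factor on $J$. With (8), this gives $|\varphi_t-\varphi_t^{\mathbf q}|=O(\alpha L)$ throughout $J$.

**Conclusion.** By Parseval's identity,
$$\|P_t-P_t^{\mathbf q}\|_2^2=O\big(\alpha^2L^2\sqrt{L/v}+e^{-2L}\big).$$
By Bernstein's inequality, both distributions put all but $e^{-L}$ of their mass on a set of $O(L\sqrt v)$ integers. Cauchy–Schwarz on this set gives
$$d_{\rm tv}(P_t,P_t^{\mathbf q})=O\big(\alpha L^{7/4}+\sqrt{L/\varepsilon}\,e^{-L}\big)=O(\varepsilon).\qquad∎$$
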